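# FINITE-STATE POLYTOPES: A FINITE TEST FOR FACET LISTS GENERATED BY AUTOMATA

Claude

*Autonomous unpublished manuscript*

**Abstract**

A typical polyhedral theorem in production scheduling says that a family of inequalities contains all facets of a polytope of schedules, for every length of the planning horizon. We show that such statements are decidable when the schedules are generated by one finite automaton and the inequalities by another, with rational or symbolic data. If the inequalities are valid for all horizons, it is enough to check horizons up to a computable bound that does not depend on the numerical data. The inequalities may have unbounded support, and nothing is assumed about the dimension of the polytopes. The result extends to polytopes and inequalities defined in monadic second-order logic on graphs of bounded treewidth. Under a mixing condition, we also compute the facets whenever their integer coefficients are bounded. Finally, with several types of period, it is undecidable whether the inequalities also determine the affine hull, and whether they approximate the polytopes within a given factor greater than one.

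Keywords: mixed integer programming, facet, complete description, finite automaton, decidability, treewidth, unit commitment

## Introduction

We rely on the elementary theory of polytopes, as presented in (Ziegler, 1995). A machine is to be scheduled over $T$ periods, and $x_t\in\{0,1\}$ records whether it is up in period $t$. A start-up commits the machine to $L$ periods up, and a shut-down commits it to $\ell$ periods down, unless the horizon ends first. (Lee, Leung and Margot, 2004) proved that, for every $T$, the convex hull $P_T(L,\ell)$ of these schedules is the solution set of the *alternating inequalities*

$$x_{t_1}-x_{t_2}+\cdots+x_{t_{2k+1}}\ \ge\ 0\ ,\quad\text{for } t_{2k+1}-t_1\le L\ ,\tag{1}$$

$$x_{t_1}-x_{t_2}+\cdots+x_{t_{2k+1}}\ \le\ 1\ ,\quad\text{for } t_{2k+1}-t_1\le \ell\ ,\tag{2}$$

where $k\ge0$ and $t_1<\cdots<t_{2k+1}$.

Theorems of the same shape followed for start-up variables (Rajan and Takriti, 2005), for bounded up and down times (Queyranne and Wolsey, 2017), and for limits on production at start-up and shut-down (Gentile, Morales-España and Ramos, 2017). See (Elgersma, Aardal, de Weerdt and Morales-España, 2026) for a recent account. In such work one can compute the facets for small $T$ and guess a family. The hard step is to prove that no new facet appears at a longer horizon, and each model has needed its own argument. Lee, Leung and Margot used an induction with a strengthened hypothesis, and remarked that their polytope seemed to fit no standard class of integral polytopes.

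We show that this step can be carried out by an algorithm. For fixed $L$ and $\ell$, both the schedules and the inequalities (1–2) can be written down period by period with finite memory. Our theorem assumes no more than this. It says that a family which is valid for every horizon, and misses no facet up to a computable horizon, never misses a facet. Capacities and other real data may be left symbolic. There are two limitations. Parameters that govern the amount of memory, such as $L$ and $\ell$, must be fixed. Also, the bound on the horizon is far too large for practical computation.

The closest general results concern extended formulations. (Martin, Rardin and Campbell, 1990) derive them from dynamic programs, and (Kolman, Koutecký and Tiwary, 2020) obtain them for polytopes defined in monadic second-order logic on graphs of bounded treewidth. These results do not identify the facets in the original variables. (Margot, 1994) gives a sufficient condition under which complete descriptions can be glued together. For a single polytope, (Joswig and Ziegler, 2004) show that completeness is determined by the vertex–facet incidences together with the dimension, and that the dimension cannot be left out.

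For an infinite family, the dimension is the main obstacle, because it cannot be tracked with finite memory. Indeed, the instances on which a family contains all facets need not be recognizable by any automaton. Our theorem is therefore not an instance of Courcelle's theorem. We show instead that the length of the longest chain of *listed* faces is computed by a weighted automaton. A rank argument then bounds the first instance on which this length falls short of what the dimension requires.

Section 1 defines the setting and deals with validity and separation. Section 2 proves the main theorem. Section 3 shows how to find the inequalities when none are proposed. Section 4 treats graphs and shows that two neighboring questions are undecidable.

Notation and terminology: The zero vector, the all-ones vector and the $t$-th unit vector are written $\mathbf 0$, $\mathbf e$ and $\mathbf e^t$. A valid inequality *describes* the face formed by the points that are *tight* for it, that is, the points at which equality holds. The empty set is a face of dimension $-1$, but we never count it as a facet.

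## 1 Validity and Separation

Fix a finite alphabet in which each letter has an *arity* (0, 1 or 2) and a *size* $d\ge0$. An *instance* $\tau$ is a finite rooted ordered tree with a letter on each node, the arity of the letter being the number of children. A node $v$ whose letter has size $d$ owns a block $x_v\in\mathbb R^d$ of variables. We write $N(\tau)$ for the total number of variables. The *depth* of $\tau$ is the largest number of nodes on a path from a leaf to the root.

A planning horizon is a path, with period 1 at the leaf and period $T$ at the root. A time-invariant model uses one letter for period 1 and one for all later periods. Further letters allow several types of period. Branching is needed only for the application to graphs.

An *automaton* has finitely many *states*, some of them *final*, and finitely many *transitions*. A transition has a letter, one *input* state for each child, and a *resulting* state. Distinct transitions may agree in all of these data. A *run* on $\tau$ assigns to each node a transition with the letter of that node, whose inputs are the resulting states at the children. The run is *accepting* if its *root state*, the resulting state at the root, is final. The automaton is *deterministic* if it has exactly one transition for each letter and each list of inputs.

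A *rule* is an automaton in which each transition has an *output* in $\mathbb R^d$, where $d$ is the size of its letter. The outputs of a run form a point of $\mathbb R^{N(\tau)}$. Let $X_\tau$ be the set of points of the accepting runs on $\tau$, and let $P_\tau:=\operatorname{conv}X_\tau$.

A *scheme* is an automaton in which each transition has an output $(a,b)\in\mathbb R^d\times\mathbb R$. An accepting run with outputs $(a_v,b_v)$ stands for the inequality

$$\sum_v\langle a_v,x_v\rangle\ \le\ \sum_v b_v\ .$$

Let $Q_\tau$ be the solution set of all these inequalities. The scheme is *valid* if $P_\tau\subseteq Q_\tau$ for every instance $\tau$. A valid scheme is *facet-complete at* $\tau$ if every facet of $P_\tau$ is described by one of its inequalities. Equivalently,

$$P_\tau=Q_\tau\cap\operatorname{aff}P_\tau\ .\tag{3}$$

If $P_\tau$ is full-dimensional, or if the scheme includes equations that determine its affine hull, then (3) says that $P_\tau=Q_\tau$. Since (3) holds when $P_\tau$ is empty, a rule can set aside instances of no interest by rejecting them.

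For example, the min-up/min-down rule has states $(\mathrm{up},j)$ for $1\le j\le L$ and $(\mathrm{down},j)$ for $1\le j\le\ell$. The counter $j$ is the time spent in the current mode, truncated at $L$ or $\ell$. Period 1 results in $(\mathrm{up},L)$ or $(\mathrm{down},\ell)$, and all states are final. A scheme for (1–2) remembers the kind of inequality, the last nonzero sign, and the truncated time since $t_1$.

Continuous variables often fit as well. To add production levels with $\underline z x_t\le z_t\le\overline z x_t$, we give each up transition two copies, with outputs $(1,\underline z)$ and $(1,\overline z)$. A fixed ramping limit $|z_t-z_{t-1}|\le\beta$ between consecutive up periods can also be added. At a vertex, the level in an up period differs from $\underline z$ or $\overline z$ by an integer multiple of $\beta$, so finitely many states suffice.

Validity is settled by the familiar device of reduced costs.

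**Lemma 1** *Give each transition $e$ of an automaton a real weight $w(e)$, and delete the states and transitions that occur in no accepting run. Let $\gamma\in\mathbb R$. All accepting runs, on all instances, have total weight at least $\gamma$ if and only if there are numbers $\mu(q)$ such that $\mu(q)\ge\gamma$ for every final state $q$, and*

$$\bar w(e):=w(e)+\sum_i\mu(p_i)-\mu(q)\ \ge\ 0$$

*for every transition $e$ with inputs $p_i$ and result $q$. Given such numbers, an accepting run has weight exactly $\gamma$ if and only if $\bar w$ vanishes on all of its transitions and $\mu$ equals $\gamma$ at its root state.*

**Proof:** The weight of a run is the sum of $\bar w$ over its nodes, plus $\mu$ of its root state. This gives sufficiency and the last statement. For necessity, let $\mu(q)$ be the infimum of the weights of all runs with root state $q$. Any such run can be substituted into a fixed accepting run that uses $q$, so the infimum is finite. The required inequalities follow from its definition. □

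**Proposition 2** *(i) A scheme is valid for a rule if and only if a certain finite linear system is feasible. The system is computable, has integer coefficients, and has constant terms that are polynomials in the outputs.*

*(ii) If the scheme is valid, then there are two sets of* conflicting *pairs (rule transition, scheme transition), one for the root and one for all other nodes, with the following property. Let $\rho$ and $\sigma$ be accepting runs of the rule and of the scheme on the same instance. Then the point of $\rho$ is tight for the inequality of $\sigma$ if and only if $\rho$ and $\sigma$ conflict at no node.*

**Proof:** Form the product automaton, whose transitions are the pairs of transitions with a common letter. Give a pair with outputs $x$ and $(a,b)$ the weight $b-\langle a,x\rangle$. The weight of the accepting run $(\rho,\sigma)$ is then the slack of the point in the inequality. Apply Lemma 1 with $\gamma=0$. Declare a pair conflicting if it has $\bar w>0$. At the root, also declare it conflicting if its resulting state has $\mu>0$. □

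For a fixed scheme, separation takes a linear number of arithmetic operations. Given $\tilde x$, we maximize $\sum_v(\langle a_v,\tilde x_v\rangle-b_v)$ over the accepting runs by dynamic programming.

We will use one theorem about automata (Thatcher and Wright, 1968; Doner, 1970). Call a property of instances *definable* if it can be expressed in monadic second-order logic, that is, by quantifying over nodes and sets of nodes. From a formula for such a property, one can compute a deterministic automaton that accepts exactly the instances having it. A labeling of the nodes by members of a fixed finite set, such as a run, amounts to a tuple of sets of nodes. So a formula may quantify over such labelings, or they may be made part of the letters.

## 2 Completeness

Our main result is the following.

**Theorem 3** *From a rule and a scheme with their outputs erased, one can compute an integer $D$ such that the following holds for every choice of real outputs that makes the scheme valid. If the scheme is facet-complete at every instance of depth at most $D$, then it is facet-complete at every instance.*

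**Corollary 4** *For a rule and a scheme with rational outputs, it is decidable whether the scheme is valid and facet-complete at every instance. If the outputs are polynomials with rational coefficients in parameters $\theta\in\mathbb R^m$, then the values of $\theta$ for which this holds form a semialgebraic set, and a description of that set can be computed.*

**Proof:** By Proposition 2 and Theorem 3, the condition consists of the feasibility of one linear system, together with (3) for finitely many instances. This is a first-order formula in $\theta$ over the ordered field of real numbers, so its quantifiers can be eliminated effectively (Tarski, 1951). □

The proof of Theorem 3 uses five lemmas. Fix a rule and a valid scheme. We add to the scheme a new final state and, for each letter, a transition that uses only this state and has output $(\mathbf 0,1)$. This adds one inequality for which no point is tight, and it does not affect facet-completeness. We then fix conflicting pairs as in Proposition 2.

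Let $\Lambda_\tau$ consist of $P_\tau$ and all intersections of faces described by inequalities of the scheme. It contains the empty face. Let $h(\tau)$ be the largest number of strict inclusions in a chain of $\Lambda_\tau$, and let $r(\tau):=\dim P_\tau+1$. Clearly $h(\tau)\le r(\tau)$. Call $\tau$ *thin* if no two members of $\Lambda_\tau$ have exactly one member strictly between them.

The first lemma is a variant of the connectivity argument in (Joswig and Ziegler, 2004, Section 6).

**Lemma 5** *The scheme is facet-complete at $\tau$ if and only if $\tau$ is thin and $h(\tau)=r(\tau)$.*

**Proof:** The scheme is facet-complete at $\tau$ exactly when $\Lambda_\tau$ is the whole face lattice of $P_\tau$. In a face lattice, every interval of length two has exactly two middle elements. So both conditions are necessary.

Conversely, suppose that both hold. A *flag* is a chain with one face of each dimension from $-1$ to $\dim P_\tau$. Since $h(\tau)=r(\tau)$, some flag lies in $\Lambda_\tau$. Call two flags *adjacent* if they differ in exactly one face. By thinness, a flag adjacent to a flag in $\Lambda_\tau$ also lies in $\Lambda_\tau$.

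Any two flags are joined by a sequence of adjacent flags. This is clear in dimension at most one. In higher dimension, the flags through one facet are joined by induction, two facets sharing a ridge lie in adjacent flags, and the facets are connected through ridges. Hence all flags, and so all faces, lie in $\Lambda_\tau$. □

A *cell* of an automaton on $\tau$ is a pair $(v,e)$, where $e$ is a transition that has the letter of the node $v$ and, if $v$ is the root, results in a final state. Two cells of the same automaton, at a node and at one of its children, are *compatible* if the resulting state of the lower cell is the corresponding input of the upper one. Thus an accepting run is a choice of one cell at each node, compatible along every edge. A rule cell and a scheme cell *conflict* if they are at the same node and their transitions conflict there.

**Lemma 6** *From the two automata and the conflicting pairs, without using the outputs, one can compute a deterministic automaton that accepts exactly the thin instances.*

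**Proof:** Identify a face of $P_\tau$ with the set of accepting runs of the rule whose points it contains. For a set $W$ of scheme cells, let $F(W)$ be the set of accepting runs of the rule that conflict with no accepting run of the scheme contained in $W$. By Proposition 2, $F(W)\in\Lambda_\tau$.

Every member of $\Lambda_\tau$ has this form. Indeed, suppose that it is cut out by a set $B$ of accepting runs of the scheme, and let $W$ be their union. A run that conflicts with no member of $B$ conflicts with no cell of $W$, and hence with no run contained in $W$. So the member equals $F(W)$.

The statement "$\rho\in F(W)$" is definable, with $\rho$ and $W$ as labelings. Hence inclusion and equality between sets $F(W)$ are definable, and so is thinness. □

A chain of $\Lambda_\tau$ may have arbitrarily many members, so a formula cannot quantify over its members one by one. The next lemma replaces the chain by a digraph that takes bounded space at each node.

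**Lemma 7** *From the same data one can compute an automaton $\mathcal H$, with integer weights on its transitions, such that $h(\tau)$ is the maximum weight of an accepting run of $\mathcal H$ on $\tau$.*

**Proof:** We first observe that $h(\tau)$ is the largest $m$ for which there are accepting runs $\rho_1,\dots,\rho_m$ of the rule and $\sigma_1,\dots,\sigma_m$ of the scheme such that

$$\rho_i\text{ conflicts with }\sigma_i\text{, but with no }\sigma_j\text{ for }j>i\ .\tag{4}$$

Given a chain $F_0\subsetneq\cdots\subsetneq F_m$, take $\rho_i\in F_i\setminus F_{i-1}$. Take for $\sigma_i$ one of the runs that cut out $F_{i-1}$ and conflict with $\rho_i$. Conversely, given (4), let $F_i$ be the face cut out by $\sigma_{i+1},\dots,\sigma_m$. Then $\rho_i\in F_i\setminus F_{i-1}$.

A *certificate* consists of a set of rule cells and scheme cells, a digraph on these cells, and a set of *marked* conflicting pairs of these cells. Arcs may join only cells at equal or adjacent nodes. We require the following of the cells in the certificate.

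(a) For each rule cell $c$ and each neighbor $v$ of its node, there is an arc to $c$ from a compatible rule cell at $v$.

(b) For each scheme cell $c'$ and each neighbor $v$ of its node, there is an arc from $c'$ to a compatible scheme cell at $v$.

(c) If a rule cell $c$ and a scheme cell $c'$ conflict, there is an arc from $c'$ to $c$. If the pair is marked, there is also an arc from $c$ to $c'$.

(d) Different marked pairs lie in different strongly connected components.

We claim that $h(\tau)$ is the maximum number of marked pairs in a certificate.

Suppose that we have runs satisfying (4), and take all of their cells. Put

$$\nu(c):=\min\{i: c\in\rho_i\}\ \text{ for rule cells,}\qquad \nu(c'):=\max\{j: c'\in\sigma_j\}\ \text{ for scheme cells.}$$

Draw every permitted arc along which $\nu$ does not decrease. The run $\rho_{\nu(c)}$ supplies the arcs in (a), and the run $\sigma_{\nu(c')}$ supplies those in (b). If $c$ and $c'$ conflict, then $\nu(c')\le\nu(c)$ by (4). For each $i$, mark one conflicting pair with $c\in\rho_i$ and $c'\in\sigma_i$. Then $\nu(c)\le i\le\nu(c')\le\nu(c)$, so both cells have value $i$. This gives (c). It also gives (d), because $\nu$ is constant on each strongly connected component.

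Conversely, take a certificate with $m$ marked pairs. Number its strongly connected components in a topological order, and let $\nu$ assign to each cell the number of its component. By (d), we can list the marked pairs as $(c_i,c_i')$, with values $\nu_1<\cdots<\nu_m$.

By (a), every rule cell of value at most $\nu_i$ has, at each neighboring node, a compatible cell of value at most $\nu_i$. Since $\tau$ is a tree, we can grow from $c_i$ an accepting run $\rho_i$ all of whose cells have value at most $\nu_i$. In the same way, (b) gives an accepting run $\sigma_i$ through $c_i'$ all of whose cells have value at least $\nu_i$. The runs $\rho_i$ and $\sigma_i$ conflict. If $\rho_i$ conflicts with $\sigma_j$, then (c) gives $\nu_j\le\nu_i$. So (4) holds, and the claim is proved.

A certificate is a labeling of the nodes by members of a fixed finite set. Conditions (a–c) are local. Condition (d) is definable, since one cell is reachable from another exactly when it lies in every set of cells that contains the other and is closed under following arcs. So we can compute an automaton that reads labeled instances and accepts exactly the certificates. Regard each of its transitions as a transition for the underlying letter, and give it as weight the number of pairs that its label marks. This is $\mathcal H$. □

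We turn to the dimension. Deleting the subtree $t$ rooted at a node of an instance leaves a *context* $C$, which is a tree with a hole. We write $C[t']$ for the instance obtained by placing an instance $t'$ in the hole.

For a state $q$ of the rule, let $Y_q(t)$ be the set of points of the runs on $t$ with root state $q$. Let $Y'_q(C)$ be the set of points of the accepting runs on $C$ when the hole supplies the state $q$. Then

$$X_{C[t]}=\bigcup_q\ Y_q(t)\times Y'_q(C)\ .\tag{5}$$

Put $R(t):=\{q:Y_q(t)\ne\emptyset\}$ and $R'(C):=\{q:Y'_q(C)\ne\emptyset\}$.

**Lemma 8** *Fix a nonempty set $R$ of states of the rule. One can assign an integer $k(t)$ and a subspace $U(t)\subseteq\mathbb R^R$ to each $t$ with $R\subseteq R(t)$, and an integer $k'(C)$ and a subspace $U'(C)\subseteq\mathbb R^R$ to each $C$ with $R\subseteq R'(C)$, so that*

$$r(C[t])=k(t)+k'(C)-\dim\big(U(t)\cap U'(C)\big)$$

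*whenever $R(t)\cap R'(C)=R$.*

**Proof:** Consider the space of vectors $c$ for which $\langle c,y\rangle$ takes a constant value $\pi_q$ on $Y_q(t)$, for each $q\in R$. Let $U(t)$ be the image of the linear map $c\mapsto\pi$, and let $n$ be the dimension of its kernel.

Similarly, consider the space of pairs $(c',\gamma)$ for which $\gamma-\langle c',y'\rangle$ takes a constant value $\pi'_q$ on $Y'_q(C)$, for each $q\in R$. Let $U'(C)$ be the image of $(c',\gamma)\mapsto\pi'$, and let $n'$ be the dimension of its kernel.

By (5), the equation $\langle c,y\rangle+\langle c',y'\rangle=\gamma$ holds on $X_{C[t]}$ exactly when $c$ and $(c',\gamma)$ lie in these two spaces and $\pi=\pi'$. So the equations that hold on $X_{C[t]}$ form a space of dimension $n+n'+\dim(U(t)\cap U'(C))$. That space also has dimension $N(t)+N(C)+1-r(C[t])$, where $N(C)$ counts the variables of $C$. Take $k(t):=N(t)-n$ and $k'(C):=N(C)+1-n'$. □

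Infinitely many different subspaces $U(t)$ can occur, so we cannot wait for one to repeat. We use instead a crude form of the skew two-families theorem for subspaces (see (Lovász, 1977) and (Füredi, 1984)), and include its short proof.

**Lemma 9** *Let $0\le\delta\le s$ be integers, and let $U_i,U_i'$ $(1\le i\le m)$ be subspaces of $\mathbb R^s$. If $\dim(U_i\cap U'_j)\ge\delta$ for all $i<j$, and $\dim(U_i\cap U'_i)<\delta$ for all $i$, then $m\le4^s$.*

**Proof:** We may assume that $\delta\ge1$. Let $B_i$ and $B_j'$ be positive semidefinite matrices with kernels $U_i$ and $U'_j$. Then $B_i+B'_j$ is positive semidefinite, with kernel $U_i\cap U_j'$.

Let $f(B)$ be the sum of the principal minors of $B$ of order $s-\delta+1$. For positive semidefinite $B$, it vanishes exactly when the kernel of $B$ has dimension at least $\delta$. So the matrix $\big(f(B_i+B_j')\big)$ is triangular with nonzero diagonal, and the $m$ functions $B\mapsto f(B+B'_j)$ are linearly independent. By Laplace expansion, each of them is a linear combination of the minors of $B$, including the empty minor. There are $\binom{2s}{s}\le4^s$ such minors. □

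**Proof: (Main Theorem)** Let $s$, $s_1$ and $s_2$ be the numbers of states of the rule, of the automaton of Lemma 6, and of $\mathcal H$. By Ramsey's theorem, we can compute $M$ such that every coloring of the pairs of an $M$-element set with $(s+1)s_2$ colors has a monochromatic subset of size $m:=4^s+3$.

The constructions in Lemmas 6 and 7 can be carried out for each of the finitely many choices of conflicting pairs. Let $D$ be the largest resulting value of $\max\{s_1,4^sM\}$. This number does not depend on the outputs.

Suppose that the theorem fails. Among the instances at which the scheme is not facet-complete, let $\tau$ have the fewest nodes. It has a path from a leaf to the root with more than $D$ nodes.

First, $\tau$ is thin. The automaton of Lemma 6 has the same state at two nodes of the path. Replacing the subtree at the upper node by the subtree at the lower one gives a smaller instance with the same root state. The smaller instance is thin by minimality and Lemma 5, so $\tau$ is thin too. By Lemma 5 again,

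$$h(\tau)<r(\tau)\ .\tag{6}$$

In particular, $X_\tau$ is nonempty.

Each node of the path splits $\tau$ as $C[t]$. We can choose $M$ of these nodes at which the pair $(R(t),R'(C))$ is the same. Number them from the leaf upward, and write the splittings as $\tau=C_i[t_i]$. Let $R$ be the common value of $R(t_i)\cap R'(C_j)$; it is nonempty by (5). Let $k_i,U_i$ and $k'_j,U'_j$ be the data that Lemma 8 assigns to $t_i$ and $C_j$. For $i<j$, the instance $C_j[t_i]$ is smaller than $\tau$. Therefore

$$h(C_j[t_i])=r(C_j[t_i])=k_i+k'_j-\dim(U_i\cap U_j')\ .\tag{7}$$

For each pair $i<j$, choose an accepting run of $\mathcal H$ on $C_j[t_i]$ of maximum weight. Color the pair with the number $\dim(U_i\cap U'_j)$ and with the resulting state of this run at the root of $t_i$. Pass to a monochromatic set of $m$ indices, renumbered $1,\dots,m$, with color $(\delta,p)$.

For $i<m$, let $\eta_i$ be the maximum weight of a run of $\mathcal H$ on $t_i$ with root state $p$. For $j>1$, let $\eta'_j$ be the maximum weight of an accepting run of $\mathcal H$ on $C_j$ when the hole supplies $p$. Such runs exist by the choice of $p$, and (7) becomes

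$$\eta_i+\eta'_j=k_i+k'_j-\delta\ ,\quad\text{for } i<j\ .\tag{8}$$

Let $1<i<m$. Add the equations (8) for the pairs $(1,i)$ and $(i,m)$, and subtract the one for $(1,m)$. This gives $\eta_i+\eta'_i=k_i+k_i'-\delta$. The runs that define $\eta_i$ and $\eta'_i$ combine into an accepting run on $\tau$ itself. Using (6), we get

$$k_i+k'_i-\delta\ =\ \eta_i+\eta'_i\ \le\ h(\tau)\ <\ r(\tau)\ =\ k_i+k_i'-\dim(U_i\cap U'_i)\ .$$

So $\dim(U_i\cap U_i')<\delta$ for each of the $4^s+1$ indices $1<i<m$, while $\dim(U_i\cap U'_j)=\delta$ for $i<j$. This contradicts Lemma 9. □

## 3 Finding the Description

So far a scheme has been given. For many rules we can construct it.

Call a rule *mixing* if there is an integer $\Delta$ with the following property. Whenever $\rho$ is a run on an instance, and $q$ is the root state of some run on that instance, there is a run with root state $q$ that differs from $\rho$ in at most $\Delta$ nodes.

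A time-invariant rule on horizons is mixing if its transition graph is strongly connected and has a loop. In that case there is a $\Delta$ such that every state leads to every state in exactly $\Delta$ steps, and we can rewrite the last $\Delta$ periods. The min-up/min-down rule is of this kind.

**Theorem 10** *Given a mixing rule with integer outputs and a positive integer $K$, it is decidable whether every facet of every $P_\tau$ is described by an inequality whose left-hand side has integer coefficients in $[-K,K]$. If so, one can compute a valid scheme that has, on each instance, exactly one accepting run for each facet and no other accepting runs.*

**Proof:** We first build a scheme $\mathcal A_K$ for the inequalities

$$\langle a,x\rangle\le\max\{\langle a,x'\rangle: x'\in X_\tau\}\ ,$$

where $X_\tau\neq\emptyset$ and $a$ is any integer vector with entries in $[-K,K]$.

For a node $v$ with subtree $t$, let $m_v(q)$ be the maximum over $Y_q(t)$ of the part of $\langle a,x\rangle$ that belongs to $t$. We set $m_v(q)=-\infty$ if $Y_q(t)$ is empty. Let $M_v:=\max_q m_v(q)$. By mixing, every finite entry of the vector $(m_v(q)-M_v)_q$ is an integer in $[-2\Delta KB,0]$, where $B$ is the largest $\ell_1$-norm of an output. We use this vector as the state at $v$.

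Let $b_v$ be $M_v$ minus the sum of $M_u$ over the children $u$ of $v$. The state at $v$ and the number $b_v$ are determined by the letter, by $a_v$, and by the states at the children. This defines transitions with outputs $(a_v,b_v)$. Finitely many states arise, and we can generate them starting from the leaves.

For use at the root, we add a copy of each transition that results in a new state, which is the only final state. The copy adds $\max_{q\text{ final}}(m_v(q)-M_v)$ to $b_v$, and it is omitted if this maximum is $-\infty$. The $b_v$ now sum to the required right-hand side.

The question in the theorem is whether $\mathcal A_K$ is facet-complete at every instance, and Corollary 4 decides it. Suppose that it is. A run of $\mathcal A_K$ then describes a facet exactly when its face is nonempty and is maximal among the proper members of $\Lambda_\tau$. This is definable, as in Lemma 6. It is also definable that a run is lexicographically first among the accepting runs with the same face, the nodes being taken in preorder. A deterministic automaton that checks these two properties of an accepting run, equipped with the outputs of that run, is the required scheme. □

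For fixed $L$ and $\ell$, this procedure with $K=1$ finds the inequalities (1–2) and proves that they are all of the facets. In general, trying $K=1,2,\dots$ succeeds for every mixing rule with integer outputs whose facets have bounded integer coefficients. For such a rule, the facet inequalities can be separated in linear time. On time-invariant horizons, the number of facets also satisfies a linear recurrence in $T$, because it counts walks in a finite digraph.

The mixing condition cannot be dropped. Consider the cross polytope with one more point,

$$P_T:=\operatorname{conv}\{\pm\mathbf e^1,\dots,\pm\mathbf e^T,\ \mathbf e\}\ ,$$

which clearly comes from a rule. Its polar is $\{a\in[-1,1]^T:\langle a,\mathbf e\rangle\le1\}$, so all of its facets have coefficients $0,\pm1$.

Suppose that a valid scheme is facet-complete for all $T$. For $T=2k+1$, it contains the facet inequality

$$\lambda(x_1+\cdots+x_{k+1}-x_{k+2}-\cdots-x_T)\le\lambda$$

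for some $\lambda>0$. For large $k$, its run repeats a state within the first $k+1$ periods. Let $\beta$ be the sum of the $b_t$ over the resulting loop. Traversing the loop twice and testing the point $\mathbf e$ gives $\beta>0$. Omitting the loop and testing the negative of the last unit vector gives $\beta\le0$. So no such scheme exists.

## 4 A wider view

Trees were allowed so that Theorem 3 would apply to graphs. Here a *formula* may quantify over sets of vertices and edges, and may count modulo fixed integers.

We use the following standard fact (Courcelle and Engelfriet, 2012). For each $w$, the graphs of treewidth at most $w$ can be coded by the instances accepted by a computable automaton. Each vertex and edge belongs to one node, whose letter says how many it has. Every formula translates effectively into an automaton that reads the instance together with the incidence vectors of the free set variables.

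Given a formula $\varphi(S)$, let $P(G)$ be the convex hull of the incidence vectors of the sets $S$ that satisfy it in $G$. A *definable family* consists of the inequalities

$$\sum_{j=1}^m\alpha_j\sum_{u\in Y_j}x_u\ \le\ \gamma+\sum_{j=1}^m\beta_j|Y_j|\ ,$$

where $(Y_1,\dots,Y_m)$ ranges over the tuples that satisfy a formula, and $\alpha_j,\beta_j,\gamma$ are fixed rational numbers.

**Corollary 11** *Given $w$, a formula $\varphi$ and finitely many definable families, it is decidable whether, for every graph $G$ of treewidth at most $w$, these inequalities are valid for $P(G)$ and describe all of its facets.*

**Proof:** The automaton for $\varphi$, restricted to the codes of graphs, becomes a rule when the incidence vector is regarded as its output. The automata for the families become a scheme in the same way, with $\gamma$ contributed at the root. Apply Corollary 4. □

Clique, cut, odd-cycle and blossom inequalities are all definable families. The facet lists for series-parallel graphs in (Boulala and Uhry, 1979) and (Mahjoub, 1994) are thus examples of statements that can be decided.

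In the full-dimensional case, the lemmas also tell us on which instances a scheme succeeds.

**Proposition 12** *For a rule and a valid scheme with rational outputs, one can compute an automaton that accepts $\tau$ if and only if $P_\tau$ is full-dimensional and equal to $Q_\tau$.*

**Proof:** By Lemma 5, we must recognize the thin instances with $h(\tau)=N(\tau)+1$. Replace each weight $\eta$ of $\mathcal H$ by $d-\eta$, where $d$ is the size of the letter. All accepting runs now have weight at least $-1$, and some accepting run on $\tau$ attains $-1$ exactly when $h(\tau)=N(\tau)+1$. Lemma 1, with $\gamma=-1$, gives an automaton for these runs. Take its product with the automaton of Lemma 6. □

For facet-completeness in general, no such automaton exists. Consider horizons of even length $T\ge4$ in which period $t$ has a type $g_t\in\{0,1\}$. Take the $T$ points $p^t:=(\mathbf e^t+\mathbf e^{t+1},\,g_t)$, where $\mathbf e^{T+1}:=\mathbf e^1$ and the extra coordinate belongs to period 1. A rule generates them by guessing that coordinate and checking it later. Take the scheme

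$$x_{i+1}-x_{i+2}+\cdots+x_j\ge0\ ,\quad\text{for }1\le i<j\le T,\ \ j-i\text{ odd}\ .$$

This inequality is valid, and all points except $p^i$ and $p^j$ are tight for it.

If $\sum_t(-1)^tg_t\ne0$, the points are affinely independent, and none of these inequalities describes a facet. If the sum is zero, the points have a unique affine dependence up to scaling, and its signs alternate. The facets then omit exactly one odd and one even point, so the scheme is facet-complete. The words with $\sum_t(-1)^tg_t=0$ do not form a regular language.

Finally, we show that Corollary 4 fails if the affine hull is removed from (3), and also if exactness is replaced by approximation.

**Theorem 13** *Consider rules and valid schemes with rational outputs, on horizons with finitely many types of period.*

*(i) It is undecidable whether $Q_\tau=P_\tau$ for all $\tau$, even if $X_\tau$ is the set of all integer points of $Q_\tau$.*

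*(ii) For each fixed rational $\alpha>1$, it is undecidable whether $Q_\tau\subseteq\alpha P_\tau$ for all $\tau$, even if every $P_\tau$ is a unit cube.*

**Proof:** Let $i_t$ denote the type of period $t$. Every constraint below involves at most two consecutive periods and has one of finitely many forms, so the constraints come from a scheme.

*(i):* Given pairs $(u_i,v_i)$ of nonempty strings over two symbols, it is undecidable whether $u_{i_1}\cdots u_{i_T}=v_{i_1}\cdots v_{i_T}$ for some nonempty sequence of indices (Post, 1946). Take the symbols to be the digits 2 and 3, and let $[u]$ be the value of the string $u$ in base 4. Use variables $\lambda_t,y_t,z_t\in[0,1]$, put $y_0=z_0=0$, and impose

$$y_t=4^{|u_{i_t}|}y_{t-1}+[u_{i_t}]\lambda_t\ ,\qquad z_t=4^{|v_{i_t}|}z_{t-1}+[v_{i_t}]\lambda_t\ ,$$

together with $\lambda_t=\lambda_{t-1}$ for $t\ge2$, and $y_T=z_T$.

A solution is determined by $\lambda_1$. Since $2\lambda_1\le y_1\le1$, the only integer solution is $\mathbf 0$, and we let $X_\tau:=\{\mathbf 0\}$. We have $y_T=[u_{i_1}\cdots u_{i_T}]\lambda_1$ and $z_T=[v_{i_1}\cdots v_{i_T}]\lambda_1$. So a solution with $\lambda_1>0$ exists exactly when the two strings are equal.

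*(ii):* Take rational row-stochastic matrices $M_i$, a rational probability vector $\pi$, a 0/1 vector $g$, and a rational $\lambda\in[0,1]$. It is undecidable whether $\langle\pi,M_{i_T}\cdots M_{i_1}g\rangle>\lambda$ for some nonempty sequence of indices. This is the emptiness problem for probabilistic automata (see (Blondel and Canterini, 2003)).

Choose a rational $\varepsilon\in(0,1)$ such that $\kappa+\varepsilon\le\alpha$, where $\kappa:=1/(1-\varepsilon)$. Each period has a vector of variables $x_t\ge\mathbf 0$ and a variable $y_t\ge0$. Put $x_0:=(\kappa-\lambda)\mathbf e+g$, and impose

$$x_t\le\mathbf e+\varepsilon M_{i_t}x_{t-1}\ ,\qquad y_t\le1+\frac{\alpha-1}{\kappa}\langle\pi,x_t\rangle\ .$$

These inequalities are valid for the unit cube. Their componentwise largest solution is

$$x_t=\kappa\mathbf e+\varepsilon^t\big(M_{i_t}\cdots M_{i_1}g-\lambda\mathbf e\big),\qquad y_t=\alpha+\frac{\alpha-1}{\kappa}\,\varepsilon^t\big(\langle\pi,M_{i_t}\cdots M_{i_1}g\rangle-\lambda\big).$$

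The entries of $x_t$ are at most $\alpha$. So $Q_\tau\subseteq\alpha P_\tau$ for all $\tau$ exactly when no sequence of indices gives a value greater than $\lambda$. □

Two questions remain. Theorem 10 decides whether a given $K$ bounds the coefficients of the facets of a mixing rule, but we do not know whether one can decide that some $K$ does. We also do not know the true growth of $D$ in Theorem 3. A small bound for a natural class of machine rules would turn the usual computations on short horizons into proofs.
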